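# Gaussian ensembles of Hermitian matrices with eigenvalue densities of Harish-Chandra type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Harish-Chandra–Itzykson–Zuber integral and the Mehta–Pandey integral, which governs the real eigenvalues of the real Ginibre ensemble, have a common feature: after multiplication by the Vandermonde determinant, each is a finite sum of polynomials times Gaussians. We prove that, up to unitarily invariant factors, no other real Gaussian weight on Hermitian matrices has an orbital integral of this form. The mean and the covariance are arbitrary and no symmetry is assumed, so the symplectic symmetry of the Mehta–Pandey model is forced by the shape of the answer. The main step is a result in linear algebra. The numbers of algebraically independent spectral invariants on a subspace of $n\times n$ Hermitian matrices and on its orthogonal complement add up to at least $n$. Up to scalar matrices, the only non-trivial case of equality is the splitting into self-dual and anti-self-dual matrices.

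## 1 Introduction and main results

### 1.1 Two exactly solvable Gaussian ensembles.

Let $\mathcal H$ be the real vector space of $n\times n$ Hermitian matrices, $n\ge2$, with the inner product $\langle A,B\rangle=\operatorname{Tr}AB$. We identify $x\in\mathbb R^n$ with the corresponding diagonal matrix and write $V(x)=\prod_{i<j}(x_j-x_i)$. The general real Gaussian weight on $\mathcal H$ is $e^{\Phi}$, where

$$
\Phi(H)=\tfrac12\langle H,QH\rangle+\langle L,H\rangle ,\tag{1}
$$

$Q$ is a self-adjoint operator on $\mathcal H$, and $L\in\mathcal H$. Define

$$
f_\Phi(x)=V(x)\int_{U(n)}e^{\Phi(UxU^\dagger)}\,dU ,\tag{2}
$$

where $dU$ is the Haar probability measure. If $Q<0$, the eigenvalue density of the ensemble $e^{\Phi(H)}dH$ is proportional to $V(x)f_\Phi(x)$.

There are two classical evaluations of (2). For $\Phi(H)=\operatorname{Tr}LH$, where $L$ has eigenvalues $\mu_i$, Harish-Chandra [8] and Itzykson and Zuber [9] found

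$$
f_\Phi(x)=\Big(\prod_{k=1}^{n-1}k!\Big)\frac{\det[e^{\mu_ix_j}]}{V(\mu)} ,\tag{3}
$$

understood as a limit when some $\mu_i$ coincide. For the second, let $n=2m$, let $J$ be an antisymmetric unitary matrix, and put $H^R=JH^TJ^\dagger$. For $\Phi(H)=c\operatorname{Tr}HH^R$ with $c\neq0$, the work of Mehta and Pandey [12] gives

$$
f_\Phi(x)=\Big(\prod_{k=0}^{m-1}\frac{(2k)!}{(2c)^{2k}}\Big)\operatorname{Pf}\big[(x_j-x_i)e^{2cx_ix_j}\big].\tag{4}
$$

The second integral also appears in non-Hermitian random matrix theory. Tribe and Zaboronski [17, 18] showed that the modified correlation functions of the real eigenvalues of a large real Ginibre matrix are constant multiples of $f_\Phi$ with $\Phi=-\frac12\operatorname{Tr}(H-H^R)^2$. In [18] they proved that this integral equals the leading term of its stationary phase expansion. For (3), the same property follows from the Duistermaat–Heckman theorem [5].

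The evaluation in [18] uses a heat equation which holds for any orthogonal projection of $\mathcal H$ in place of $H\mapsto\frac12(H-H^R)$. The symplectic group enters only through the initial condition. This raises the question of whether a symmetry is needed at all. Among all Gaussian weights, which ones lead to a formula of the same shape as (3) and (4)?

To make this precise, call a function a *Gaussian sum* if it has the form

$$
\sum_{j}p_j(x)e^{\phi_j(x)},\qquad \phi_j(x)=\tfrac12\langle x,q_jx\rangle+\langle l_j,x\rangle .\tag{5}
$$

Here the sum is finite, the $p_j$ are non-zero complex polynomials, the $q_j$ are complex symmetric matrices, $l_j\in\mathbb C^n$, and the exponents $\phi_j$ are distinct. Inner products are extended bilinearly. We say that $\Phi$ is *of Harish-Chandra type* if $f_\Phi$ is a Gaussian sum. Since $f_\Phi$ is entire, it is enough to require this on an open subset of $\mathbb R^n$. Our aim is to prove that, up to unitarily invariant terms in $\Phi$, the two classical examples are the only ones.

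Earlier work has concentrated on particular weights. The crossovers to the GUE from the GOE [14] and from the chiral GUE [1] have Pfaffian densities involving error functions. For ensembles defined by arbitrary linear constraints, Papenbrock, Pluhař and Weidenmüller [15] obtained integral representations of the density. We know of no previous classification that covers all means and covariances.

Subsection 1.2 introduces the two tools of the paper, a heat flow on weights and the spectral dimension of a subspace. The results are stated in subsection 1.3 and proved in section 2.

### 1.2 The heat flow and the spectral dimension.

Let $G$ be a standard Gaussian element of $\mathcal H$. For small $t>0$,

$$
\mathbb E\,e^{\Phi(H+\sqrt t\,G)}=\det(1-tQ)^{-1/2}\,e^{\frac t2\langle L,L_t\rangle}\,e^{\Phi_t(H)},\tag{6}
$$

where $\Phi_t$ is given by (1) with

$$
Q_t=Q(1-tQ)^{-1},\qquad L_t=(1-tQ)^{-1}L .\tag{7}
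$$

We use (7) to define $\Phi_t$ whenever $1-tQ$ is invertible. The flow preserves $\ker Q$ and the component of $L$ in $\ker Q$. Whatever the signature of $Q$,

$$
Q_t\ge0\quad\text{for large negative }t,\qquad Q_t\le0\quad\text{for large positive }t.\tag{8}
$$

For $\mathcal X\subset\mathcal H$, let $\sigma(\mathcal X)\subset\mathbb R^n$ be the set of eigenvalue vectors of elements of $\mathcal X$, taken in all orders. The *spectral dimension* $d(\mathcal E)$ of a linear subspace $\mathcal E\subset\mathcal H$ is the number of algebraically independent functions among $\operatorname{Tr}H,\dots,\operatorname{Tr}H^n$ on $\mathcal E$. Equivalently, it is the maximal rank of their Jacobian on $\mathcal E$, or the dimension of the semi-algebraic set $\sigma(\mathcal E)$.

For an affine subspace $\Lambda\subset\mathbb R^n$, put

$$
h_\Lambda(x)=\prod_{w\in S_n}\operatorname{dist}(wx,\Lambda)^2 .
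$$

This symmetric polynomial defines a polynomial on $\mathcal H$. It vanishes exactly on the matrices with spectrum in $S_n\Lambda$.

Let $\mathcal H_0$ be the space of traceless Hermitian matrices. For even $n=2m\ge4$ it splits as $\mathcal H_0=\mathcal S_J\oplus\mathcal A_J$, where

$$
\mathcal S_J=\{H\in\mathcal H_0:H^R=H\},\qquad \mathcal A_J=\{H\in\mathcal H:H^R=-H\}.
$$

Elements of $\mathcal S_J$ have doubly degenerate spectrum, and elements of $\mathcal A_J$ have spectrum symmetric about zero. Thus $d(\mathcal S_J)=m-1$ and $d(\mathcal A_J)=m$. Under the bracket $i[\cdot,\cdot]$, the space $\mathcal A_J$ is the compact symplectic Lie algebra and $\mathcal S_J$ generates $\mathcal H_0$. In particular, only scalar matrices commute with all of $\mathcal S_J$, or with all of $\mathcal A_J$.

Throughout, $C$ denotes a positive constant which may vary between formulae.

### 1.3 Results

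We begin with the fact that the Harish-Chandra type survives the flow (7), even beyond the times at which the Gaussian integral (6) diverges.

**Lemma 1.** *Suppose that $f_\Phi$ is the Gaussian sum (5). Then all $q_j$ are real. If $t\in\mathbb R$ and the operators $1-tQ$ and $1-tq_j$ are all invertible, then $f_{\Phi_t}$ is a Gaussian sum. The quadratic parts of its exponents are among the matrices $q_j(1-tq_j)^{-1}$.*

The next result is the source of the symplectic symmetry.

**Theorem 1.** *Every linear subspace $\mathcal E\subset\mathcal H$ satisfies*

$$
d(\mathcal E)+d(\mathcal E^\perp)\ge n .\tag{9}
$$

*Equality holds if and only if $\mathcal E=\mathcal E_0$ or $\mathcal E=\mathcal E_0\oplus\mathbb RI$, where either*

- *$\mathcal E_0$ is $0$ or $\mathcal H_0$; or*
- *$n\ge4$ is even and $\mathcal E_0$ is $\mathcal S_J$ or $\mathcal A_J$ for some antisymmetric unitary $J$.*

**Remark 1.** When $\mathcal E$ comes from a symmetric subgroup $K\subset U(n)$, (9) is the familiar inequality $\operatorname{rk}K+\operatorname{rk}(U(n)/K)\ge n$, whose equality cases are classical. Ressayre [16] classified the equality cases for spherical subgroups of reductive groups. Theorem 1 assumes no group. In this respect it resembles results on linear spaces of matrices with restricted spectra [4, 6, 7], although the condition here couples a space to its orthogonal complement.

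**Remark 2.** The proof meets one further candidate, for $n=5$. Its spectra would be the projections of a regular pentagon onto lines. This is the golden ratio splitting of the root system $A_4$ known from quasicrystals [13]. It is excluded by a cubic identity in subsection 2.2.4.

The link between the integral (2) and Theorem 1 is as follows.

**Proposition 1.** *Let $\Phi$ be of Harish-Chandra type and let $\mathcal F$ be any eigenspace of $Q$. Then $d(\mathcal F)+d(\mathcal F^\perp)=n$, and the component $L_{\mathcal F}$ of $L$ in $\mathcal F$ commutes with every element of $\mathcal F^\perp$.*

Together these statements give the classification.

**Theorem 2.** *A real polynomial $\Phi$ of the form (1) is of Harish-Chandra type if and only if*

$$
\Phi(H)=\kappa_1\operatorname{Tr}H^2+\kappa_2(\operatorname{Tr}H)^2+\kappa_3\operatorname{Tr}H+\Psi(H),
$$

*where $\kappa_1,\kappa_2,\kappa_3\in\mathbb R$ and one of the following holds:*

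1. *$\Psi(H)=\operatorname{Tr}AH$ for some $A\in\mathcal H$;*
2. *$n\ge4$ is even and $\Psi(H)=c\operatorname{Tr}(HJH^TJ^\dagger)$ for some real $c\ne0$ and some antisymmetric unitary $J$.*

In probabilistic terms, let $H$ be a Gaussian Hermitian matrix with arbitrary mean and non-degenerate covariance. Its eigenvalue density is $V(x)$ times a Gaussian sum exactly when $\operatorname{Tr}H$ is independent of the traceless part of $H$, and the traceless part is distributed as

$$
A+sG_{\mathcal H_0}\qquad\text{or}\qquad s_1G_{\mathcal S_J}+s_2G_{\mathcal A_J}.
$$

Here $A\in\mathcal H_0$ is deterministic, $s,s_1,s_2>0$, and the $G$'s are independent standard Gaussians in the indicated spaces. In particular, for odd $n$ only the first family occurs. The two families cannot be combined: any non-scalar source destroys the Harish-Chandra form of the Mehta–Pandey density with $s_1\ne s_2$.

**Remark 3.** It is essential that the prefactors in (5) are polynomials. For Kontsevich's weight $\Phi(H)=\operatorname{Tr}AH^2$ [11], formula (3) shows that $f_\Phi$ is a Gaussian sum divided by $\prod_{i<j}(x_i+x_j)$. We do not classify weights with rational prefactors, or all weights whose stationary phase approximation is exact.

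We prove Lemma 1 in subsection 2.1, Theorem 1 in 2.2, Proposition 1 in 2.3, and Theorem 2 in 2.4.

## 2 Proofs.

### 2.1 Lemma 1

We first show how to extract one term from a Gaussian sum $f$. If $g$ is a non-zero polynomial and $\xi\in\mathbb R^n$, then $\partial_\xi+g$ is injective on polynomials, as one sees from the terms of top degree.

Given $i\ne j$, choose $\xi$ with $\partial_\xi(\phi_j-\phi_i)\not\equiv0$. A high power of $\partial_\xi-\partial_\xi\phi_i$ kills the $i$-th term of (5), creates no new exponents, and does not kill the $j$-th term. Repeating this, we obtain a differential operator $D_j$ with polynomial coefficients such that

$$
D_jf=\tilde p_j\,e^{\phi_j},\qquad \tilde p_j\text{ a non-zero polynomial.}\tag{10}
$$

In particular, a non-empty Gaussian sum is not identically zero, and a Gaussian sum determines its terms.

Now take $f=f_\Phi$ and $z=re^{\pm i\pi/4}x$, with $x\in\mathbb R^n$ and $r\to\infty$. The quadratic part of $\Phi(UzU^\dagger)$ is purely imaginary, so $f_\Phi$ and each of its derivatives are $O(e^{Cr})$ at $z$. By (10), $\operatorname{Re}(\pm i\langle x,q_jx\rangle)\le0$ whenever the top homogeneous part of $\tilde p_j$ does not vanish at $x$. Such $x$ are dense, so $q_j$ is real.

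Under the map (2), convolution with the heat kernel on $\mathcal H$ becomes convolution with the heat kernel on $\mathbb R^n$. This standard consequence of (3) and Weyl's integration formula is the radial reduction used in [18, §2.3.1]. Hence, for small $t>0$,

$$
\det(1-tQ)^{-1/2}e^{\frac t2\langle L,L_t\rangle}f_{\Phi_t}(x)=\sum_j\mathbb E\,(p_je^{\phi_j})(x+\sqrt t\,\zeta),\tag{11}
$$

where $\zeta$ is a standard Gaussian vector in $\mathbb R^n$.

The $j$-th term on the right is computed by applying $p_j(\partial/\partial l_j)$ to the analogue of (6). It is a polynomial in $x$ times a Gaussian with quadratic part $q_j(1-tq_j)^{-1}$. Since $Q$ and the $q_j$ have real spectra, all coefficients extend analytically to $\operatorname{Im}t>0$, and continuously to the real $t$ allowed in the statement. The left side of (11) extends in the same way, and its scalar factor does not vanish. This proves the lemma. $\square$

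### 2.2 Theorem 1

The listed subspaces give equality, because $d(\mathcal H_0)=d(\mathcal S_J)+d(\mathcal A_J)=n-1$ and adjoining $I$ to a traceless subspace raises $d$ by one. It remains to prove (9) and to analyse equality. Write $\mathcal F=\mathcal E^\perp$.

We use first order perturbation theory in the following form. The eigenvalues of $A+\delta Z+o(\delta)$ are those of $A$, shifted by $\delta$ times the eigenvalues of the compressions of $Z$ to the eigenspaces of $A$, up to $o(\delta)$.

#### 2.2.1 The inequality

Call $A\in\mathcal E$ *generic* if two quantities are maximal over $\mathcal E$ at $A$: the number $k$ of distinct eigenvalues, and the rank of the Jacobian of the power sums. Generic elements are dense. Fix one and work in an orthonormal basis in which it is diagonal.

The gradients of the power sums at $A$ span the $k$-dimensional space $\mathbb R[A]$ of polynomials in $A$. The rank of the Jacobian on $\mathcal E$ is the dimension of the projection of this space to $\mathcal E$. Therefore

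$$
\dim(\mathbb R[A]\cap\mathcal F)=k-d(\mathcal E).
$$

No eigenvalue of $A$ can split under a small perturbation within $\mathcal E$. So every element of $\mathcal E$ has scalar compressions to the eigenspaces of $A$. It follows that $\mathcal F$ contains the diagonal matrices having zero trace on each of these eigenspaces. They form a space of dimension $n-k$, orthogonal to $\mathbb R[A]$.

Altogether, $\mathcal F$ contains a space $\mathfrak b$ of diagonal matrices with $\dim\mathfrak b=n-d(\mathcal E)$. Since $d(\mathcal F)\ge\dim\mathfrak b$, this proves (9).

**From now on assume equality in (9).** Let $\mathfrak a$ be the orthogonal complement of $\mathfrak b$ in $\mathbb R^n$. Note that $A\in\mathfrak a$.

Restriction maps the algebra generated by the power sums on $\mathcal F$ onto the corresponding algebra on $\mathfrak b$. Both are finitely generated integral domains of the same transcendence degree, so the map is injective. As $h_{\mathfrak b}$ vanishes on $\mathfrak b$, it vanishes on $\mathcal F$. Thus $\sigma(\mathcal F)=S_n\mathfrak b$.

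Write $\alpha_{ij}=e_i-e_j$ for the roots. Call $b\in\mathfrak b$ *regular* if it lies in no subspace $w\mathfrak b\ne\mathfrak b$, and if $b_i=b_j$ only when $\alpha_{ij}\in\mathfrak a$. Regular points are dense in $\mathfrak b$. We claim:

**(P)** *If $b$ is regular and $b+\delta Z+o(\delta)$ has spectrum in $S_n\mathfrak b$ as $\delta\downarrow0$, then the diagonal of $Z$ lies in $\mathfrak b$, and $Z_{ij}=0$ for every root $\alpha_{ij}\in\mathfrak a$.*

Indeed, $S_n\mathfrak b$ coincides with $\mathfrak b$ near $b$, so the vector of first order shifts lies in $\mathfrak b$. It is therefore constant on each eigenspace of $b$. Hence the compressions of $Z$ are scalar, and the vector of shifts is the diagonal of $Z$.

Applying (P) to all $Z\in\mathcal F$, we see that $\mathcal E$ contains $\mathfrak a$ and all matrices supported on the pairs $\{i,j\}$ with $\alpha_{ij}\in\mathfrak a$. Since $\dim\mathfrak a=d(\mathcal E)$, the argument above applies with the roles exchanged. In summary,

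$$
A\in\mathfrak a\subset\mathcal E,\qquad\mathfrak b\subset\mathcal F,\qquad\sigma(\mathcal E)=S_n\mathfrak a,\qquad\sigma(\mathcal F)=S_n\mathfrak b,\tag{12}
$$

and (P) and its consequences also hold with $(\mathfrak a,\mathcal E)$ and $(\mathfrak b,\mathcal F)$ interchanged.

#### 2.2.2 Second order perturbations

Call a pair $\{i,j\}$ *mixed* if $\alpha_{ij}\notin\mathfrak a\cup\mathfrak b$. Let $\mathcal M$ be the space of Hermitian matrices supported on mixed pairs. We have shown that the diagonal and the unmixed entries are divided between $\mathcal E$ and $\mathcal F$. Hence

$$
\mathcal M=\mathcal E'\oplus\mathcal F',\qquad \mathcal E'=\mathcal E\cap\mathcal M,\quad\mathcal F'=\mathcal F\cap\mathcal M .
$$

Take $Y\in\mathcal F'$ and a regular $b$. Define an anti-Hermitian matrix $K$ by $K_{ij}=Y_{ij}/(b_i-b_j)$ on mixed pairs and zero elsewhere. Then $[K,b]=-Y$, so

$$
e^{\varepsilon K}(b+\varepsilon Y)e^{-\varepsilon K}=b+\varepsilon^2Z+O(\varepsilon^3),\qquad Z=\tfrac12[K,Y].\tag{13}
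$$

By (P), $\langle a,Z\rangle=0$ for all $a\in\mathfrak a$. Explicitly,

$$
\sum_{\{i,j\}\text{ mixed}}\frac{a_i-a_j}{b_i-b_j}\,|Y_{ij}|^2=0,\qquad Y\in\mathcal F'.\tag{14}
$$

For regular $a$ and $b$, let $T_{a,b}$ be the operator on $\mathcal M$ which multiplies the $(i,j)$ entry by $(a_i-a_j)/(b_i-b_j)$. It is self-adjoint and invertible. Polarising (14) gives $T_{a,b}\mathcal F'\subset\mathcal E'$. Exchanging roles gives $T_{a,b}^{-1}\mathcal E'\subset\mathcal F'$. Thus $T_{a,b}\mathcal F'=\mathcal E'$, and $\mathcal F'$ is invariant under the commuting self-adjoint operators $T_{a,b}^{-1}T_{a',b'}$.

Two mixed pairs belong to the same joint eigenspace of these operators exactly when their roots have proportional projections to $\mathfrak a$ and proportional projections to $\mathfrak b$. For a mixed root, let $\Pi$ be the plane spanned by its two projections. The joint eigenspaces are then the spaces $\mathcal M_\Pi$ supported on the mixed pairs whose roots lie in a given $\Pi$. Therefore

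$$
\mathcal M_\Pi=\mathcal E_\Pi\oplus\mathcal F_\Pi,\qquad T_{a,b}\mathcal F_\Pi=\mathcal E_\Pi,
$$

where $\mathcal E_\Pi=\mathcal E\cap\mathcal M_\Pi$ and $\mathcal F_\Pi=\mathcal F\cap\mathcal M_\Pi$.

The quadratic form in (14) is non-degenerate on $\mathcal M_\Pi$ and vanishes on the subspace $\mathcal F_\Pi$ of half the dimension. So it has signature zero. Each pair contributes two directions of the same sign, and hence the number of mixed pairs in $\Pi$ is even. A plane contains the roots of at most three pairs, so there are exactly two. By (14), both entries of any non-zero $Y\in\mathcal F_\Pi$ are non-zero.

Suppose that the two pairs share an index, say they are $\{i,k\}$ and $\{j,k\}$. Then $\alpha_{ij}\in\Pi$ is unmixed. By symmetry we may assume $\alpha_{ij}\in\mathfrak a$, so that $b_i=b_j$. For non-zero $Y\in\mathcal F_\Pi$, the matrix in (13) has

$$
Z_{ij}=\frac{Y_{ik}Y_{kj}}{b_i-b_k}\ne0,
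$$

contradicting (P). We have proved:

**(M)** *Each mixed pair has a disjoint mixed partner, and their two roots span $\Pi$. Each of the two corresponding matrix entries maps $\mathcal F_\Pi$ bijectively onto $\mathbb C$. The same holds for $\mathcal E_\Pi$.*

#### 2.2.3 The possible spectra

If there are no mixed pairs, then all roots lie in $\mathfrak a$ or all lie in $\mathfrak b$, because roots sharing an index are not orthogonal. In that case $\mathcal E$ or $\mathcal F$ contains $\mathcal H_0$, which is the first alternative of the theorem. Assume now that a mixed pair exists.

Let $\theta$ be the orthogonal involution of $\mathbb R^n$ equal to $1$ on $\mathfrak a$ and $-1$ on $\mathfrak b$. An unmixed root satisfies $\theta\alpha=\pm\alpha$. For a mixed root $\alpha$ with partner $\alpha'$, the map $\theta$ is a reflection of $\Pi$:

$$
\theta\alpha=c\alpha+s\alpha',\qquad\theta\alpha'=s\alpha-c\alpha',\qquad c^2+s^2=1,\quad s\ne0.\tag{15}
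$$

So $\theta$ preserves the hyperplane $\mathbb R_0^n$ spanned by the roots, and $\mathbf 1=(1,\dots,1)$ is an eigenvector. In particular, $I$ belongs to $\mathcal E$ or to $\mathcal F$.

For every root, $(\theta\alpha_{ij})_i+(\theta\alpha_{ij})_j=0$. This says that $\theta_{ii}=\theta_{jj}$. Define

$$
\Gamma=(c_{ij})=\theta_{11}\mathbf 1\mathbf 1^T-\theta .
$$

This symmetric matrix has zero diagonal, has a constant row sum $\rho$, and equals $-\theta$ on $\mathbb R_0^n$. Moreover, $(\theta\alpha_{ij})_i=c_{ij}$ and $(\theta\alpha_{ij})_k=c_{jk}-c_{ik}$ for $k\ne i,j$. We obtain the following rule.

**(R)** *If $|c_{ij}|=1$, the numbers $c_{jk}-c_{ik}$ with $k\ne i,j$ all vanish. Otherwise $\{i,j\}$ is mixed, and exactly two of these numbers are non-zero. They occur at the indices of the partner, have opposite signs, and have modulus $(1-c_{ij}^2)^{1/2}$.*

Take a mixed pair and its partner, and label them $\{1,2\}$ and $\{3,4\}$. By (15), there is a number $y$ such that

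$$
c_{12}=c,\qquad c_{34}=-c,\qquad c_{14}=c_{23}=y,\qquad c_{13}=c_{24}=y-s .
$$

Suppose $c\ne0$. For the pair $\{1,3\}$, the numbers in (R) at $k=2,4$ are $y-c$ and $-y-c$. They are not opposite, so one of them vanishes, and $y=\pm c$. The pair $\{1,4\}$ gives $y-s=\pm c$ in the same way. As $s\ne0$, we get $|s|=2|c|$ and $c^2=1/5$. Consequently

$$
c_{ij}\in\{0,\ \pm1,\ \pm1/\sqrt5\}\qquad\text{for all }i\neq j.\tag{16}
$$

#### 2.2.4 The pentagon

Suppose that some $c_{ij}=\pm1/\sqrt5$. By (R) and (16), two off-diagonal entries in the same row differ by $0$, $\pm1$ or $\pm2/\sqrt5$. It follows that all off-diagonal entries of $\Gamma$ are $\pm1/\sqrt5$.

The identity $0=\operatorname{Tr}\Gamma=\rho-\operatorname{Tr}(\theta|_{\mathbb R^n_0})$ shows that $\rho$ is an integer. Since also $\sqrt5\rho\in\mathbb Z$, we have $\rho=0$. Then

$$
\frac{n(n-1)}5=\operatorname{Tr}\Gamma^2=n-1,
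$$

so $n=5$. Each row has two positive entries, and hence the positive entries form a pentagon. Label its vertices consecutively by $\mathbb Z/5$.

The matrix $\Gamma$ is now circulant. Its eigenspaces in $\mathbb R_0^5$ are the two planes of vectors $x_j=r\cos(2\pi\ell j/5+\varphi)$, for $\ell=1,2$. On each of them $\sum_jx_j^3=0$. One of $\mathcal E,\mathcal F$ is traceless, say $\mathcal F$. By (12), $\operatorname{Tr}Y^3=0$ for all $Y\in\mathcal F$.

By (R), the partner of $\{k-1,k+1\}$ is $\{k-2,k+2\}$. For $k=0,1,4$ this gives the three couples

$$
\{1,4\},\{2,3\};\qquad\{0,2\},\{3,4\};\qquad\{0,3\},\{1,2\}.
$$

By (M), there is a $Y\in\mathcal F$ supported on these six pairs with $Y_{23}=Y_{02}=Y_{30}=1$. The six pairs contain only one triangle, namely $\{0,2,3\}$. Therefore

$$
\operatorname{Tr}Y^3=6\operatorname{Re}(Y_{02}Y_{23}Y_{30})=6,
$$

a contradiction.

#### 2.2.5 The quaternions

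We are left with $c_{ij}\in\{0,\pm1\}$. By (R), the relation "$i=j$ or $|c_{ij}|=1$" is an equivalence relation, and $c_{ij}$ has a constant sign within each class. Since the row sums are equal, all classes have the same size $\ell$ and the same sign.

For a mixed pair, exactly $2(\ell-1)$ of the numbers in (R) are non-zero. Thus $\ell=2$, $n=2m\ge4$, and $\Gamma=\pm\pi$, where $\pi$ is the permutation matrix of a perfect matching.

After exchanging $\mathcal E$ and $\mathcal F$ if necessary, $\mathfrak b+\mathbb R\mathbf 1$ is the space of $\pi$-invariant vectors. This space is closed under squaring.

Put $\mathcal J=\mathcal F+\mathbb RI$. Apply subsection 2.2.1 starting from a generic $B\in\mathcal F$. By (12), in a suitable basis $B$ lies in a diagonal subspace $\mathfrak b'\subset\mathcal F$ with $S_n\mathfrak b'=\sigma(\mathcal F)=S_n\mathfrak b$. So $\mathfrak b'$ is a permutation of $\mathfrak b$, and $B^2\in\mathfrak b'+\mathbb RI\subset\mathcal J$. By density and polarisation, $\mathcal J$ is closed under anticommutators.

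We identify this Jordan algebra by the block argument of Jordan, von Neumann and Wigner [10]. Divide matrices into $2\times2$ blocks according to $\pi$. The unmixed roots $e_i-e_{\pi(i)}$ lie in $\mathfrak a$, and the partner of $\{i,j\}$ is $\{\pi(i),\pi(j)\}$. By (M), $\mathcal J$ therefore consists of the Hermitian matrices with scalar diagonal blocks whose $(u,v)$ block, for $u<v$, lies in a real four-dimensional space $\mathcal J_{uv}$. Squaring a matrix supported in one such block and its adjoint shows that

$$
XX^\dagger\in\mathbb RI\qquad\text{for all }X\in\mathcal J_{uv}.\tag{17}
$$

In particular, each $\mathcal J_{1v}$ contains a unitary matrix. After a block-diagonal unitary conjugation, we may assume $I\in\mathcal J_{1v}$ for all $v>1$.

Apply (17) to $X$ and $X+I$. It follows that each $X\in\mathcal J_{1v}$ has the form $tI+iY$, with $t$ real, $Y$ Hermitian and $Y^2$ scalar. Such a $Y$ is either scalar or traceless. The matrices $Y$ that occur form a three-dimensional linear space, so it is the space of traceless Hermitian matrices. Hence $\mathcal J_{1v}$ is the algebra $\mathbb H$ of real quaternions.

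Taking anticommutators of elements in the blocks $(1,u)$ and $(1,v)$ gives $\mathcal J_{uv}\supset\mathbb H$, and equality follows from the dimension. Thus $\mathcal J$ is the space of quaternion self-dual matrices. In the original basis, $\mathcal J=\mathcal S_J\oplus\mathbb RI$ for some antisymmetric unitary $J$. Since $I$ belongs to $\mathcal E$ or to $\mathcal F$, this is the second alternative of the theorem. $\square$

### 2.3 Proposition 1

Adding a multiple of $\operatorname{Tr}H^2$ to $\Phi$ preserves the Harish-Chandra type, so we may assume $\mathcal F=\ker Q$. By Lemma 1 and (8), we may also assume $Q\ge0$. Neither change affects $L_{\mathcal F}$. Put $\mathcal E=\mathcal F^\perp$ and write $f_\Phi$ as in (5).

The main point is that all the $q_j$ have the same rank.

#### 2.3.1 A moment generating function

Let $M$ be the Gaussian matrix with mean $L$ and covariance $Q$, so that $e^{\Phi(H)}=\mathbb E\,e^{\langle M,H\rangle}$. Let $\nu$ be the law of its eigenvalues in uniformly random order. The matrix $M$ has a positive density on the affine space $L+\mathcal E$, and therefore

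$$
\operatorname{supp}\nu=\sigma(L+\mathcal E).
$$

Apply $V(\partial)$ to (3), with $M$ in place of $L$, and take expectations. This gives

$$
V(\partial)f_\Phi(x)=C\int e^{\langle x,\mu\rangle}\nu(d\mu),\tag{18}
$$

which is a form of the derivative principle for orbital measures; see [2].

We check that $V(\partial)$ kills no term of (5). Fix $j$ and write $V=V_0V_1$, where $V_0$ collects the factors $\langle\alpha,x\rangle$ for which $\partial_\alpha\phi_j\equiv0$. The transposition associated with such a root fixes $\phi_j$. Since $f_\Phi$ is antisymmetric and determines its terms, this transposition changes the sign of $p_j$. Hence $p_j=V_0g$ for a polynomial $g$. With a bar denoting conjugation of coefficients,

$$
\big(\bar g(\partial)V_0(\partial)p_j\big)(0)=\big(\bar p_j(\partial)p_j\big)(0)>0 .
$$

So $V_0(\partial)(p_je^{\phi_j})=(V_0(\partial)p_j)e^{\phi_j}\neq0$. Each factor of $V_1(\partial)$ acts on the polynomial prefactor as $\partial_\alpha+\partial_\alpha\phi_j$, which is injective by subsection 2.1. Therefore

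$$
\hat\nu(\xi):=\int e^{i\langle\xi,\mu\rangle}\nu(d\mu)=\sum_j\hat p_j(\xi)\,e^{-\frac12\langle\xi,q_j\xi\rangle+i\langle l_j,\xi\rangle},\tag{19}
$$

with a non-zero polynomial $\hat p_j$ for every $j$.

#### 2.3.2 Equality of the ranks

All derivatives of $\hat\nu$ are bounded on $\mathbb R^n$. By (10), each exponential in (19), multiplied by some non-zero polynomial, has at most polynomial growth. Considering growth along lines, we obtain $q_j\ge0$ and $\operatorname{Im}l_j\perp\ker q_j$.

It follows that the $j$-th exponential is the Fourier transform of a nowhere vanishing complex Gaussian density $\gamma_j$ on the real affine space

$$
\Lambda_j=\operatorname{Re}l_j+\operatorname{ran}q_j .
$$

Thus $\nu=\sum_j\nu_j$, where $\nu_j$ is obtained from $\gamma_j$ by a non-zero differential operator with constant coefficients. In coordinates $y$ along $\Lambda_j$ and $z$ normal to it,

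$$
\nu_j=\sum_\beta g_{j\beta}(y)\,\gamma_j(y)\,\delta^{(\beta)}(z),\tag{20}
$$

a finite sum with polynomials $g_{j\beta}$ that are not all zero.

Any non-zero distribution of the form (20) has support $\Lambda_j$. By the Fourier transform of (10), such a distribution is obtained from $\nu$ by a differential operator with polynomial coefficients. Differential operators do not enlarge supports, so

$$
\sigma(L+\mathcal E)=\operatorname{supp}\nu=\bigcup_j\Lambda_j .\tag{21}
$$

Let $k=\max_j\dim\Lambda_j$. Write $\nu=\nu'+\nu''$, where $\nu'$ collects the terms with $\dim\Lambda_j=k$, and let $N$ be the union of the smaller $\Lambda_j$. We show that $\nu''=0$.

First, $\nu(N)=0$. Indeed, if $\dim\Lambda_j<k$, then by (21) the polynomial $h_{\Lambda_j}$ does not vanish identically on $L+\mathcal E$. Hence $h_{\Lambda_j}(M)\ne0$ almost surely.

Second, $\nu'$ is a complex measure whose total variation gives no mass to $N$. To see this, fix one of the $k$-dimensional spaces $\Lambda$ and add the terms (20) with $\Lambda_j=\Lambda$. Near a point of $\Lambda$ lying in none of the other spaces, this sum equals the measure $\nu$. So the coefficients of $\delta^{(\beta)}$ with $\beta\ne0$ vanish there. They are real analytic on $\Lambda$, and hence vanish identically. What remains is an integrable density on $\Lambda$.

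Consequently $\nu''=\nu-\nu'$ is a measure supported on $N$ whose total variation gives no mass to $N$. So $\nu''=0$. A non-empty Gaussian sum cannot vanish, and therefore

$$
\operatorname{rank}q_j=k\qquad\text{for every }j.\tag{22}
$$

By (21), the product of the polynomials $h_{\Lambda_j}$ vanishes on the affine space $L+\mathcal E$. Hence one of the factors does. Write the corresponding $\Lambda_j$ as $v+\mathfrak a$, where $\mathfrak a$ is a $k$-dimensional linear subspace and $v\perp\mathfrak a$. Then

$$
\sigma(L+\mathcal E)=S_n(v+\mathfrak a).\tag{23}
$$

Every $A\in\mathcal E$ is the limit of $(L+rA)/r$ as $r\to\infty$. So $\sigma(\mathcal E)\subset S_n\mathfrak a$, and

$$
d(\mathcal E)\le k.\tag{24}
$$

#### 2.3.3 The kernel

Apply Lemma 1 with a large positive $t$. Then $Q_t\le0$ has kernel $\mathcal F$, and each $q_j(1-tq_j)^{-1}\le0$ has kernel $\ker q_j$.

Let $x\in\sigma(\mathcal F)$, say $U_0xU_0^\dagger\in\mathcal F$. Fix a vector $x_0$ with distinct coordinates and put $x_r=rx+x_0$. Then $V(x_r)$ is a non-zero polynomial in $r$.

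If $U$ is within distance $1/r$ of $U_0$, then $Ux_rU^\dagger$ is within a bounded distance of $\mathcal F$. For these $U$ we have $\Phi_t(Ux_rU^\dagger)\ge-Cr$. The integrand in (2) is positive, and the set of such $U$ has Haar measure of order $r^{-n^2}$. Therefore

$$
|f_{\Phi_t}(x_r)|\ge e^{-Cr}\qquad\text{for large }r.
$$

If $x$ belonged to none of the spaces $\ker q_j$, every term of the Gaussian sum $f_{\Phi_t}(x_r)$ would be $O(e^{-r^2/C})$. This is impossible. Hence $\sigma(\mathcal F)\subset\bigcup_j\ker q_j$, and (22) gives $d(\mathcal F)\le n-k$. Together with (24) and (9), this yields

$$
d(\mathcal E)=k,\qquad d(\mathcal F)=n-k.
$$

#### 2.3.4 The mean

Comparing the smallest norms on the two sides of (23) gives $|L_{\mathcal F}|=|v|$.

Consider $A\in\mathcal E$ with an eigenvalue vector $a\in\mathfrak a$ that lies in no subspace $w\mathfrak a\ne\mathfrak a$. Such $A$ are dense in $\mathcal E$: since $d(\mathcal E)=k$, the polynomials $h_{\mathfrak a\cap w\mathfrak a}$ with $w\mathfrak a\ne\mathfrak a$ do not vanish identically on $\mathcal E$.

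Let $y_r$ be the eigenvalue vector of $rA+L_{\mathcal F}$, ordered like $a$. The Hoffman–Wielandt inequality gives

$$
|y_r-ra|\le|L_{\mathcal F}|.\tag{25}
$$

Equality in (25) means that $rA+L_{\mathcal F}$ maximises $\langle A,\cdot\rangle$ on its unitary orbit. In that case it commutes with $A$.

By (23), $y_r\in wv+w\mathfrak a$ for some $w$. For large $r$, (25) forces $w\mathfrak a=\mathfrak a$. Then $wv\perp\mathfrak a$, so

$$
|y_r-ra|\ge|v|=|L_{\mathcal F}|.
$$

Equality therefore holds in (25), and $[A,L_{\mathcal F}]=0$. By density this is true for all $A\in\mathcal E$. $\square$

### 2.4 Theorem 2

#### 2.4.1 Necessity

Let $\Phi$ be of Harish-Chandra type. By Proposition 1, every eigenspace of $Q$ is one of the spaces listed in Theorem 1. In particular, $I$ is an eigenvector of $Q$, and $Q$ preserves $\mathcal H_0$. If $Q$ is scalar on $\mathcal H_0$, we are in case 1.

Otherwise $n\ge4$ is even, and $\mathcal H_0$ is an orthogonal sum of at least two eigenspaces of $Q|_{\mathcal H_0}$. Each is of the form $\mathcal S_J$ or $\mathcal A_J$, with $J$ possibly depending on the eigenspace.

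Two of them cannot both be of type $\mathcal S$. Indeed, $\mathcal S_{J'}\perp\mathcal S_J$ would place $\mathcal S_{J'}$ inside the proper Lie subalgebra $\mathcal A_J$, whereas $\mathcal S_{J'}$ generates $\mathcal H_0$.

So one eigenspace is $\mathcal A_J$. Any other is contained in $\mathcal S_J$ and has dimension $2m^2+m$ or $2m^2-m-1$. Since $\dim\mathcal S_J=2m^2-m-1$, it equals $\mathcal S_J$. The quadratic part of $\Phi$ is therefore as in case 2.

For each of these two eigenspaces, the second assertion of Proposition 1 says that the component of $L$ in it commutes with the other one. The component is then scalar and traceless, so it vanishes. Hence $L\in\mathbb RI$, as case 2 requires.

#### 2.4.2 Sufficiency

The invariant terms multiply $f_\Phi$ by a Gaussian. In case 1, formula (3) and its confluent limits are Gaussian sums. Case 2 follows from (4). For completeness we recall its derivation, due to Mehta and Pandey [12]; the heat kernel derivation is in [18].

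Let $M$ be a standard Gaussian element of $\mathcal S_J\oplus\mathbb RI$. Then

$$
\mathbb E\,e^{\langle M,H\rangle}=\exp\big(\tfrac14\operatorname{Tr}H^2+\tfrac14\operatorname{Tr}HH^R\big).
$$

The double eigenvalues $\mu_1,\dots,\mu_m$ of $M$ have density proportional to $V(\mu)^4e^{-|\mu|^2}$. The factor $V(\mu)^4$ cancels the denominator in the confluent form of (3). For this weight, $f_\Phi$ is therefore proportional to

$$
\int_{\mathbb R^m}\det\big[e^{\mu_kx_i},\ x_ie^{\mu_kx_i}\big]\,e^{-|\mu|^2}d\mu
= C\operatorname{Pf}\big[(x_j-x_i)e^{(x_i+x_j)^2/4}\big],
$$

by de Bruijn's formula [3]. Up to its constant, this is (4) at $c=1/4$. Both sides are entire, so a complex rescaling of $x$ gives every $c\ne0$. The constant is fixed by comparing the terms of lowest degree in $x$. $\square$
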